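\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\arabic*)}}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\def\bE{\mathbb{E}}
\def\bI{\mathbb{I}}
\def\bN{\mathbb{N}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cX{\mathcal{X}}
\def\one{\mathbf{1}}

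\begin{document}
\title{Kernel interpolation is inconsistent\\ in every Sobolev norm of positive order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-norm kernel interpolation is known to be inconsistent in the power space norm of order $\gamma$ once $\gamma$ exceeds a threshold determined by the embedding index and the eigenvalue decay. We show that inconsistency holds for every $\gamma>0$, with no condition on eigenvalues or eigenfunctions. For any bounded kernel with almost surely invertible kernel matrices, and any nonzero label noise, the error tends to infinity almost surely along a deterministic sequence of sample sizes. If the eigenvalues are $O(i^{-\beta})$ and the noise variance is bounded below, then along such a sequence the mean squared error exceeds $n^{\gamma\beta}a_n^{1+\gamma\beta}$, for any non-increasing $(a_n)$ with $\sum a_n/n<\infty$. For $\gamma<1/\beta$, this series condition is sharp and the passage to a subsequence cannot be avoided.
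\end{abstract}

\section{Introduction}

An estimator that fits noisy labels exactly can still predict well. Such benign overfitting has been proved for linear regression with slowly decaying covariance spectrum \citep{bartlett} and for kernel methods in growing dimension \citep{liang}. This paper asks whether it can ever occur for a fixed kernel when the error is measured in a norm that sees a positive amount of smoothness.

Let $(x_i,y_i)$, $i\ge1$, be independent observations from a distribution $P$ on $\cX\times\bR$, with input marginal $\nu$ and regression function $f_P^*$. Given a separable reproducing kernel Hilbert space (RKHS) $\cH$ with a bounded measurable kernel $K$, the kernel interpolant is
\begin{equation}\label{interpolation}
\widehat f_n=\argmin\{\|f\|_\cH: f\in\cH,\ f(x_i)=y_i \text{ for } 1\le i\le n\}.
\end{equation}
Most lower bounds for $\widehat f_n$ concern the $L^2(\nu)$-norm and particular families of kernels. Inconsistency was proved by \citet{rakhlin} for the Laplace kernel in odd dimensions, by \citet{buchholz} for Sobolev kernels of smoothness between $d/2$ and $3d/4$, and by \citet{beaglehole} for a class of translation-invariant kernels on grids. \citet{haas} proved it in expectation for Sobolev dot-product kernels on spheres, and showed that kernels varying with $n$ can be consistent. More recently, \citet{karhadkar} treated approximate norm minimizers in $W^{k,p}$. For H\"older continuous kernels with eigenvalues $\mu_i\asymp i^{-\beta}$ and embedding index $\alpha^*=1/\beta$, \citet{li} obtained the lower bound $n^{-\epsilon}$ for each $\epsilon>0$. Throughout, $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant, and $\asymp$ means that both hold.

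The closest work is that of \citet{yang}, who measured the error in the norms $\|\cdot\|_\gamma$ of the power spaces $[\cH]_\nu^\gamma$ between $L^2(\nu)$ and $\cH$. Assuming that $\mu_i\asymp(i(\log i)^\zeta)^{-\beta}$ with $\beta>1$ and that the noise variance is at least $\sigma^2$, Yang proved that for large $n$, with high probability over the inputs $X=(x_1,\dots,x_n)$,
\begin{equation}\label{yang bound}
\bE\big[\|\widehat f_n-f_P^*\|_\gamma^2\,\big|\,X\big]\gtrsim\sigma^2 n^{\frac{\gamma+1/\beta}{3\alpha^*-2/\beta}-1-\epsilon}.
\end{equation}
This gives inconsistency for $\gamma>3(\alpha^*-1/\beta)$, and Yang asked whether the threshold can be lowered. It can exclude every $\gamma<1$, for instance when $\alpha^*=1$ and $\beta\ge3/2$.

We prove that consistency fails for every $\gamma>0$, whatever the kernel. The embedding property, the eigenvalue asymptotics and the lower bound on the noise variance can all be dropped: it is enough that the labels are not almost surely a function of the inputs. Quantitatively, suppose that $\mu_i\lesssim i^{-\beta}$, which is always true with $\beta=1$. Under Yang's noise condition, Theorem \ref{main theorem} gives
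\begin{equation}\label{our bound}
\bE\big[\|\widehat f_n-f_P^*\|_\gamma^2\,\big|\,X\big]\ge n^{\gamma\beta}(\log n)^{-1-\gamma\beta-\epsilon}
\end{equation}
almost surely for all large $n$ in a deterministic infinite set. The exponent $\gamma\beta$ is optimal, and (\ref{yang bound}) approaches it only when $\alpha^*=1/\beta$. For arbitrary noise, the error itself, not averaged over the labels, obeys (\ref{our bound}) with one more factor $1/\log n$. Unlike (\ref{yang bound}), these bounds hold along a subsequence. Theorem \ref{sharpness} shows that this is necessary in our generality. It also shows that, for $\gamma<1/\beta$, the power $1+\gamma\beta$ of the logarithm is exact, even among kernels with $\mu_i\asymp i^{-\beta}$ and $\alpha^*=1/\beta$.

As in \citet{li} and \citet{yang}, we bound the error by the contribution of the noise and compare with ridge regression. Those papers go on to approximate the empirical covariance operator by its mean, which is where the embedding index enters. We instead count the large singular values of the map from labels to $\widehat f_n$. This count dominates a loss in degrees of freedom that telescopes over sample sizes, and many large singular values force the noise into high frequencies. Exchangeability and Schur complements were used earlier by \citet{mourtada} and \citet{holzmuller} for distribution-free bounds on the expected $L^2$ risk with finitely many features. The use of interlacing and bounded differences to concentrate a spectral statistic comes from random matrix theory \citep{guntuboyina}.

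Section \ref{sec: preliminaries} fixes the notation. The lower bounds and their converses are presented in Section \ref{sec: main results}, and the remaining proofs are in Section \ref{sec: proofs}.

\section{Preliminaries}\label{sec: preliminaries}

We use the following facts from \citet{scovel}. The map $I_\nu:\cH\to L^2(\nu)$ sending a function to its equivalence class is Hilbert--Schmidt, and we suppress it when no confusion arises. The operators $T_\nu=I_\nu I_\nu^*$ and $C_\nu=I_\nu^*I_\nu$ have the same positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, and $\sum_i\mu_i=\int K(x,x)\,d\nu(x)<\infty$. The corresponding eigenfunctions $e_i\in\cH$ can be chosen so that $(e_i)$ is orthonormal in $L^2(\nu)$ and $(\sqrt{\mu_i}e_i)$ is an orthonormal basis of $(\ker I_\nu)^\perp$. For $\nu$-almost every $x$,
\begin{equation}\label{mercer}
K_x:=K(\cdot,x)=\sum_i\mu_ie_i(x)e_i\quad\text{in }\cH.
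\end{equation}

For $0<\gamma\le1$, the power space $[\cH]_\nu^\gamma$ consists of those $g$ in the closed span of $(e_i)$ in $L^2(\nu)$ for which
\[
\|g\|_\gamma^2:=\sum_i\mu_i^{-\gamma}\langle g,e_i\rangle_{L^2(\nu)}^2<\infty .
\]
We write $\|\cdot\|_0$ for the $L^2(\nu)$-norm. Let $\Pi_j$ be the orthogonal projection of $L^2(\nu)$ onto $\{e_1,\dots,e_{j-1}\}^\perp$. The definition and H\"older's inequality give
\begin{align}
\|g\|_\gamma^2&\ge\mu_j^{-\gamma}\|\Pi_jg\|_0^2, && g\in[\cH]_\nu^\gamma,\label{high frequency}\\
\|f\|_\gamma&\le\|f\|_0^{1-\gamma}\|f\|_\cH^\gamma\lesssim\|f\|_\cH, && f\in\cH.\label{holder}
\end{align}
The norm $M_\alpha$ of the embedding $[\cH]_\nu^\alpha\hookrightarrow L^\infty(\nu)$ satisfies $M_\alpha^2=\|\sum_i\mu_i^\alpha e_i^2\|_{L^\infty(\nu)}$ \citep[Theorem 9]{fischer}. The embedding index is $\alpha^*=\inf\{\alpha\in(0,1]:M_\alpha<\infty\}$. It plays no role in our main theorem.

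For a finite-rank operator $B$ between Hilbert spaces, with singular values $s_1(B)\ge s_2(B)\ge\cdots$, we define
\[
\Phi(B):=\sum_j\min\{s_j(B)^2,1\}\le\|B\|_{HS}^2 .
\]
This is a soft count of the singular values that are at least of order one. Unlike the Hilbert--Schmidt norm, it is stable under perturbations of low rank. Precisely, for all contractions $R,R'$,
\begin{equation}\label{phi properties}
\Phi(RBR')\le\Phi(B),\qquad|\Phi(B)-\Phi(B')|\le\rank(B-B').
\end{equation}
The first inequality follows from $s_j(RBR')\le s_j(B)$, and the second from Proposition \ref{interlacing}.

\section{Main results}\label{sec: main results}

We assume throughout that $\int y^2dP<\infty$, and write $P(\cdot|x)$ for the conditional law of the label. For finite families of points $X,X'$, let $K(X,X')$ be the matrix with entries $K(x_i,x_j')$. As in \citet{yang}, we need the interpolant (\ref{interpolation}) to exist for all labels.

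\begin{assumption}[Invertibility]\label{INV}
For every $n$, the matrix $K(X,X)$ is invertible for $\nu^n$-almost every $X$.
\end{assumption}

This holds when $K$ is strictly positive definite and the inputs are almost surely distinct. By (\ref{mercer}), it implies that there are infinitely many eigenvalues $\mu_i>0$. Define the interpolation operator
\[
U_X:\bR^n\to L^2(\nu),\qquad U_Xv=\sum_{i=1}^n\big(K(X,X)^{-1}v\big)_iK_{x_i},
\]
so that $\widehat f_n=U_XY$ with $Y=(y_1,\dots,y_n)^\intercal$. The first lemma shows that $\Phi$ controls how much noise a linear map transmits. It is proved in Subsection \ref{sec: noise}.

\begin{lemma}\label{noise lemma}
Let $B:\bR^m\to L^2(\nu)$ be linear and nonzero, let $g\in L^2(\nu)$, and let $v\in\bR^m$ be a random vector with independent coordinates.
\begin{enumerate}
\item If $\sigma^2\le\Var(v_i)<\infty$ for all $i$, then $\bE\|Bv-g\|_0^2\ge\sigma^2\Phi(B)$.
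\item Let $v'$ be an independent copy of $v$, and let $\eta>0$. If $\bP[|v_i-v_i'|\ge2\eta]\ge\eta$ for all $i$, then
\[
\bP\big[\|Bv-g\|_0^2<\eta^3\Phi(B)/4\big]\le\frac{36}{\eta\,\Phi(B)}.
\]
\end{enumerate}
\end{lemma}

We therefore look for lower bounds on $\Phi$ for multiples of $U_X$. They come from the expected degrees of freedom per observation of ridge regression,
\[
h_m(\lambda):=\frac1m\,\bE\tr\big[K(X,X)(K(X,X)+\lambda)^{-1}\big],\qquad X\sim\nu^m,\quad\lambda>0.
\]
Note that $\lambda$ is not rescaled with $m$. The next lemma is the key step, and is proved in Subsection \ref{sec: enlargement}.

\begin{lemma}\label{enlargement}
Under Assumption \ref{INV}, for all integers $m,N\ge1$ and all $\lambda>0$,
\[
0\le h_m(\lambda)-h_{m+N}(\lambda)\le\frac1m\,\bE\,\Phi\big(\sqrt N\,U_X\big),\qquad X\sim\nu^m.
\]
Moreover, $\lim_{\lambda\to0}h_m(\lambda)=1$ for each $m$, and $\lim_{m\to\infty}h_m(\lambda)=0$ for each $\lambda$.
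\end{lemma}

Take $m=N=2^k$ and sum over $k\ge k_0$. The differences telescope to a number that tends to one as $\lambda\to0$, whatever $k_0$ is. Hence the right-hand sides form a divergent series.

To handle noise that is present only on a set $A\subseteq\cX$, we need a localized form of this observation. Let
\[
U_X^A:=U_X\diag\big(\one_A(x_1),\dots,\one_A(x_n)\big),
\]
which interpolates the given labels inside $A$ and the label zero outside $A$. The following lemma is proved in Subsection \ref{sec: counting}.

\begin{lemma}\label{counting}
Suppose that Assumption \ref{INV} holds and $q:=\nu(A)>0$. Let $(b_k)_{k\ge1}$ be summable with $b_k\ge k^{-2}$, and put
\[
n_k=\lceil2^k/q\rceil,\qquad
\tau_k=\begin{cases}n_k,&q=1,\\ 4n_k/(qb_k),&q<1.\end{cases}
\]
There is a deterministic infinite set $\bI\subseteq\bN$ such that, almost surely, for all large $k\in\bI$,
\[
\Phi\big(\sqrt{\tau_k}\,U_X^A\big)\ge2^{k-1}b_k,\qquad X=(x_1,\dots,x_{n_k}).
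\]
\end{lemma}

To express the result as a rate, we use an upper bound on the eigenvalues.

\begin{assumption}[Eigenvalue bound]\label{EVD}
For some $\beta\ge1$ and $\zeta\in\bR$, we have $\mu_i\lesssim\phi(i)^{-\beta}$ for $i\ge2$, where $\phi(t):=t(\log t)^\zeta$.
\end{assumption}

This does not restrict the kernel. Since $i\mu_i\le\sum_j\mu_j$, it always holds with $\beta=1$ and $\zeta=0$. We can now state the main theorem.

\begin{theorem}\label{main theorem}
Let $\cH$ be a separable RKHS with a bounded measurable kernel, and let Assumptions \ref{INV} and \ref{EVD} hold. Let $0<\gamma\le1$ and $f_P^*\in[\cH]_\nu^\gamma$. Let $(a_n)$ be positive and non-increasing with
\[
\sum_{n=1}^\infty\frac{a_n}{n}<\infty .
\]
In each of the following cases there is a deterministic infinite set $\cN\subseteq\bN$, independent of $\gamma$, such that the stated limit holds almost surely as $n\to\infty$ in $\cN$.
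\begin{enumerate}
\item If $\Var(y|x)\ge\sigma^2>0$ for $\nu$-almost all $x$, then
\[
\frac{\bE\big[\|\widehat f_n-f_P^*\|_\gamma^2\,\big|\,X\big]}{\phi(n)^{\gamma\beta}\,a_n^{1+\gamma\beta}}\to\infty .
\]
\item If only $P(y\ne f_P^*(x))>0$, then
\[
\frac{\|\widehat f_n-f_P^*\|_\gamma^2}{\phi(n)^{\gamma\beta}\,a_n^{2+\gamma\beta}}\to\infty .
\]
If in addition $y-f_P^*(x)$ is independent of $x$, the exponent $2+\gamma\beta$ can be replaced by $1+\gamma\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Cauchy condensation, $\sum_ka_{2^k}<\infty$. Hence the sequence
\[
b_k=k^{-2}+a_{2^k}\Big(\sum_{l\ge k}a_{2^l}\Big)^{-1/2}
\]
is summable, and $b_k/a_{2^k}\to\infty$. We apply Lemma \ref{counting} with this sequence and a set $A$ chosen below, and put $\cN=\{n_k:k\in\bI\}$. As $n_k\ge2^k$, we have $b_k/a_{n_k}\to\infty$.

For $k\in\bI$ and $n=n_k$, let $j_k=\lceil2^{k-2}b_k\rceil$ and $B_k=\sqrt{\tau_k}\,\Pi_{j_k}U_X^A$. The operator $B_k$ differs from $\sqrt{\tau_k}\,U_X^A$ by an operator of rank at most $j_k-1$. By (\ref{phi properties}) and Lemma \ref{counting}, almost surely for all large $k\in\bI$,
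\begin{equation}\label{phi Bk}
\Phi(B_k)\ge2^{k-2}b_k .
\end{equation}
For large $k$ we have $k^{-2}\le b_k\le1$, so $\log j_k\asymp\log n$ and $\phi(j_k)\asymp\phi(n)b_k$. Now (\ref{high frequency}) and Assumption \ref{EVD} give
\begin{equation}\label{reduction}
\|\widehat f_n-f_P^*\|_\gamma^2\ge\mu_{j_k}^{-\gamma}\|\Pi_{j_k}(\widehat f_n-f_P^*)\|_0^2\gtrsim\frac{(\phi(n)b_k)^{\gamma\beta}}{\tau_k}\,\|B_kY-g_k\|_0^2,
\end{equation}
where $g_k=\sqrt{\tau_k}\,\Pi_{j_k}\big(f_P^*-(U_X-U_X^A)Y\big)$. The function $g_k$ depends only on $X$ and the labels at points outside $A$, whereas $B_kY$ involves only the labels at points of $A$.

For (1), take $A=\cX$, so that $\tau_k=2^k$. Apply Lemma \ref{noise lemma}(1) conditionally on $X$. Together with (\ref{phi Bk}) and (\ref{reduction}), it gives
\[
\bE\big[\|\widehat f_n-f_P^*\|_\gamma^2\,\big|\,X\big]\gtrsim\sigma^2\phi(n)^{\gamma\beta}b_k^{1+\gamma\beta},
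\]
and the claim follows from $b_k/a_n\to\infty$.

For (2), let $A_\eta$ be the set of $x$ such that two independent draws from $P(\cdot|x)$ differ by at least $2\eta$ with probability at least $\eta$. As $\eta\downarrow0$, these measurable sets increase to the set where $P(\cdot|x)$ is not a point mass, which has positive measure. Fix $\eta$ with $\nu(A_\eta)>0$ and take $A=A_\eta$. Apply Lemma \ref{noise lemma}(2) conditionally on $X$ and on the labels outside $A$. The probability that (\ref{phi Bk}) holds while $\|B_kY-g_k\|_0^2<\eta^32^{k-4}b_k$ is at most $144k^22^{-k}/\eta$, which is summable. By the Borel--Cantelli lemma and (\ref{reduction}), almost surely for all large $k\in\bI$,
\[
\|\widehat f_n-f_P^*\|_\gamma^2\gtrsim\phi(n)^{\gamma\beta}b_k^{1+\gamma\beta}\,\frac{2^k}{\tau_k}.
\]
In general $2^k/\tau_k\gtrsim b_k$. If the noise is independent of $x$, then $\nu(A_\eta)=1$ and $2^k/\tau_k=1$. Both claims follow.
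\end{proof}

The choice $a_n=(\log(n+1))^{-1-\epsilon}$ gives (\ref{our bound}) after renaming $\epsilon$. Since Assumption \ref{EVD} is automatic with $\beta=1$, we obtain a statement about all bounded kernels.

\begin{corollary}\label{main corollary}
Let $\cH$ be a separable RKHS with a bounded measurable kernel, let Assumption \ref{INV} hold, and let $0<\gamma\le1$.
\begin{enumerate}
\item If $f_P^*\in[\cH]_\nu^\gamma$ and $P(y\ne f_P^*(x))>0$, then $\|\widehat f_n-f_P^*\|_\gamma\to\infty$ almost surely along a deterministic subsequence. In particular, the error is not bounded in probability.
\item If $f_P^*\in\cH$, then $\|\widehat f_n-f_P^*\|_\gamma\to0$ in probability if and only if $y=f_P^*(x)$ almost surely.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{main theorem}(2) with $\beta=1$, $\zeta=0$ and $a_n=(\log(n+1))^{-2}$ gives (1) and the necessity in (2). Without noise, $\widehat f_n$ is the orthogonal projection of $f_P^*$ onto the span of $K_{x_1},\dots,K_{x_n}$. These spaces increase, so $f_P^*-\widehat f_n$ converges in $\cH$ to a function $g$ that vanishes at every $x_i$. Thus $\langle C_{\nu_n}g,g\rangle_\cH=0$ for all $n$, where $\nu_n$ is the empirical measure. By the strong law of large numbers, $C_{\nu_n}\to C_\nu$ almost surely in Hilbert--Schmidt norm. Hence $\|g\|_0=0$, and (\ref{holder}) finishes the proof.
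\end{proof}

The corollary fails at $\gamma=0$. For example, linear regression on independent random signs with eigenvalues $i^{-1}(\log(i+1))^{-2}$ has a bounded kernel and overfits benignly \citep{bartlett}. The next theorem, proved in Subsections \ref{sec: tree} and \ref{sec: signs}, shows that the quantitative statement is also sharp.

\begin{theorem}\label{sharpness}
Let $\beta>1$ and $\zeta\in\bR$. In each of the following cases there are a distribution $\nu$ and a bounded measurable kernel with separable RKHS $\cH$ that satisfy Assumption \ref{INV} and have the stated properties. The labels are $y=f_P^*(x)+\varepsilon$, with any $f_P^*\in\cH$ and independent standard Gaussian noise $\varepsilon$.
\begin{enumerate}
\item Let $(a_n)$ be any given positive non-increasing sequence with $a_{2n}/a_n\to1$ and $\sum_na_n/n=\infty$. Then $\mu_i\asymp\phi(i)^{-\beta}$, $\alpha^*=1/\beta$, and for every $0<\gamma<1/\beta$,
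\[
\bE\|\widehat f_n-f_P^*\|_\gamma^2\lesssim\phi(n)^{\gamma\beta}a_n^{1+\gamma\beta},\qquad n\ge2 .
\]
\item We have $\mu_i\asymp\phi(i)^{-\beta}$, and $\bE[\|\widehat f_n-f_P^*\|_\gamma^2\,|\,X]=O_\bP(\phi(n)^{\gamma\beta})$ for every $0<\gamma\le1$.
\item We have $\mu_i\le i^{-\beta}$. For $f_P^*=0$, there is a subsequence along which $\bE[\|\widehat f_n\|_\gamma^2\,|\,X]\to0$ in probability for every $0<\gamma<1/\beta$.
\end{enumerate}
\end{theorem}

For $0<\gamma<1/\beta$ and non-increasing $(a_n)$ with $a_{2n}/a_n\to1$, we thus have an exact criterion. Some problem in the setting of Theorem \ref{main theorem}(1) has conditional mean squared error $O_\bP(\phi(n)^{\gamma\beta}a_n^{1+\gamma\beta})$ if and only if $\sum_na_n/n=\infty$. For $\gamma\ge1/\beta$, and for the general noise of Theorem \ref{main theorem}(2), the power of $n$ is optimal, but we do not claim that the logarithmic factor is.

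By part (3), divergence along the whole sequence needs further hypotheses. For completeness, we record that under those of \citet{yang} the same reduction applies at every sample size. This is a routine use of operator concentration, carried out in Subsection \ref{sec: all n}.

\begin{proposition}\label{all n}
In the setting of Theorem \ref{main theorem}(1), suppose that $\mu_i\asymp\phi(i)^{-\beta}$ and $M_\alpha<\infty$ for some $\alpha\in(0,1]$. For each $\delta\in(0,1)$ and all large $n$, with probability at least $1-\delta$,
\[
\bE\big[\|\widehat f_n-f_P^*\|_\gamma^2\,\big|\,X\big]\gtrsim\frac{\sigma^2}{\phi(n)}\Big(\frac{n}{\log n}\Big)^{(\gamma+1/\beta)/\alpha},
\]
where the implied constant may depend on $\delta$.
\end{proposition}

Since $\alpha^*\ge1/\beta$ in this setting, we have $\alpha^*\le3\alpha^*-2/\beta$, and (\ref{yang bound}) follows. We close the section with two applications in which no embedding index is known in advance.

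\begin{example}[Arbitrary input distributions]
The Gaussian, Laplace and Mat\'ern kernels on $\bR^d$ are bounded, continuous and strictly positive definite. Corollary \ref{main corollary} applies to each of them for every Borel distribution $\nu$ without atoms. The distribution may be heavy-tailed, have an unbounded density, or live on a fractal. The noise may be confined to any set of positive measure.
\end{example}

\begin{example}[Classical Sobolev norms]
The norm need not be related to the kernel. Let $\cX=(0,1)^d$, let $\nu$ have a bounded Lebesgue density, and let $s>0$. Extending to a torus and truncating the Fourier series gives subspaces $F_j$ of dimension less than $j$ such that every $g\in H^s(\cX)$ has $L^2(\nu)$-distance $\lesssim j^{-s/d}\|g\|_{H^s}$ from $F_j$. So (\ref{high frequency}) holds for $\|\cdot\|_{H^s}$, with $\Pi_j$ the projection onto $F_j^\perp$ and with a constant times $j^{2s/d}$ in place of $\mu_j^{-\gamma}$. This is the only property of the norm used in the proof of Theorem \ref{main theorem}. Hence, for any kernel as in Corollary \ref{main corollary}, any nonzero noise and any $\epsilon>0$,
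\[
\|\widehat f_n-f_P^*\|_{H^s}^2\ge n^{2s/d}(\log n)^{-2-2s/d-\epsilon}
\]
almost surely for all large $n$ in a deterministic infinite set. Here the norm of a function outside $H^s(\cX)$ is infinite.
\end{example}

\section{Proofs of technical results}\label{sec: proofs}

We first prove the three lemmas, then Theorem \ref{sharpness} and Proposition \ref{all n}.

\subsection{Proof of Lemma \ref{noise lemma}}\label{sec: noise}

By the singular value decomposition, there is a contraction $R$ such that $RB$ has singular values $\min\{s_j(B),1\}$. Replacing $(B,g)$ by $(RB,Rg)$ preserves $\Phi(B)$ and does not increase $\|Bv-g\|_0$. So we may assume that $\Gamma:=B^*B$ satisfies $0\preceq\Gamma\preceq I$ and $\tr\Gamma=\Phi(B)$. Part (1) then follows from $\bE\|Bv-g\|_0^2\ge\sum_i\Gamma_{ii}\Var(v_i)$.

For (2), consider first a vector $\xi$ of independent uniform signs. We have
\[
Z:=\|B\xi-g\|_0^2=\tr\Gamma+\|g\|_0^2+2\sum_{i<j}\Gamma_{ij}\xi_i\xi_j-2\langle B^*g,\xi\rangle .
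\]
The random terms are centered and uncorrelated, so $\Var Z\le2\tr\Gamma^2+4\|g\|_0^2\le4\bE Z$. Chebyshev's inequality and $\bE Z\ge\Phi(B)$ give
\begin{equation}\label{rademacher}
\bP\big[\|B\xi-g\|_0^2<\Phi(B)/2\big]\le16/\Phi(B).
\end{equation}
By the reduction above, (\ref{rademacher}) holds for all $B\ne0$ and all $g$.

We pass to general $v$ by the usual symmetrization. If $\xi$ is independent of $(v,v')$, then $v$ has the same law as $\frac12(v+v')+\frac12\diag(v-v')\xi$. Hence $Bv-g$ has the law of $\eta(B'\xi-g')$, where $B'=B\diag(v-v')/(2\eta)$ and $g'$ is a function of $(v,v')$. Let
\[
J=\{i:|v_i-v_i'|\ge2\eta\},\qquad\Theta=\sum_{i\in J}\Gamma_{ii}=\Phi\big(B\diag(\one_J)\big).
\]
The operator $B\diag(\one_J)$ is $B'$ times a diagonal contraction, so $\Phi(B')\ge\Theta$. Moreover, $\Theta$ is a sum of independent variables in $[0,1]$ with $\bE\Theta\ge\eta\Phi(B)$. Thus $\Var\Theta\le\bE\Theta$, and $\Theta\ge\eta\Phi(B)/2$ except with probability at most $4/(\eta\Phi(B))$. On this event we apply (\ref{rademacher}) to $(B',g')$, conditionally on $(v,v')$. It gives $\eta^2\|B'\xi-g'\|_0^2\ge\eta^3\Phi(B)/4$, except with probability at most $32/(\eta\Phi(B))$. Adding the two probabilities proves (2).

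\subsection{Proof of Lemma \ref{enlargement}}\label{sec: enlargement}

Let $X\sim\nu^m$ and $X'\sim\nu^N$ be independent, and let $Z=(X,X')$. Put
\[
G=\lambda(K(Z,Z)+\lambda)^{-1}=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad\Delta=G_{11}-\lambda(K(X,X)+\lambda)^{-1},
\]
where the blocks correspond to $X$ and $X'$. By exchangeability, each diagonal entry of $G$ has mean $1-h_{m+N}(\lambda)$. Therefore
\begin{equation}\label{trace identity}
\bE\tr\Delta=m\big(h_m(\lambda)-h_{m+N}(\lambda)\big).
\end{equation}
The formula for the inverse of a block matrix gives
\[
\Delta=W^\intercal G_{22}W,\qquad W=K(X',X)(K(X,X)+\lambda)^{-1}.
\]
Since $0\preceq G\preceq I$, the matrix $\Delta$ is positive semi-definite and has two upper bounds,
\[
\Delta\preceq G_{11}\preceq I\qquad\text{and}\qquad\Delta\preceq W^\intercal W .
\]
Let $R=K(X,X)(K(X,X)+\lambda)^{-1}$, which is a contraction. For $v\in\bR^m$, the entries of $Wv$ are the values of the function $U_XRv$ at the points of $X'$. Hence
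\[
\bE[W^\intercal W\,|\,X]=N(U_XR)^*(U_XR).
\]
Both upper bounds are preserved by conditional expectation. By the min--max principle, the $j$-th largest eigenvalue of $\bE[\Delta|X]$ is at most $\min\{1,Ns_j(U_XR)^2\}$. Summing over $j$, we get
\[
0\le\tr\bE[\Delta|X]\le\Phi(\sqrt N\,U_XR)\le\Phi(\sqrt N\,U_X).
\]
Together with (\ref{trace identity}), this proves the inequalities.

The limit $\lambda\to0$ follows from Assumption \ref{INV} and dominated convergence. For the other limit, fix $j$. By (\ref{mercer}), $K(X,X)$ is almost surely the sum of a matrix of rank at most $j$ and a positive semi-definite matrix with expected trace $m\sum_{i>j}\mu_i$. Proposition \ref{interlacing} with $\psi(t)=t/(t+\lambda)\le t/\lambda$ gives
\[
h_m(\lambda)\le\frac jm+\frac1\lambda\sum_{i>j}\mu_i .
\]
Let $m\to\infty$ and then $j\to\infty$.

\subsection{Proof of Lemma \ref{counting}}\label{sec: counting}

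For a finite family $X$ with invertible kernel matrix, write $D_k(X)=\Phi(\sqrt{\tau_k}\,U_X^A)$, with the value zero for the empty family. This is a symmetric function of the points.

\emph{Step 1: deleting a point.} Let $X^{-i}$ be $X$ without $x_i$, and let $\pi$ delete the $i$-th coordinate of a label vector. If $v_i$ equals the value at $x_i$ of the interpolant of $(X^{-i},\pi v)$, then this function is also the minimum-norm interpolant of $(X,v)$. So $U_X-U_{X^{-i}}\pi$ vanishes on a hyperplane and has rank at most one. Multiplying by $\diag(\one_A(x_j))$ shows that $U_X^A-U_{X^{-i}}^A\pi$ also has rank at most one. Composition with $\pi$ does not change the nonzero singular values, so (\ref{phi properties}) gives
\begin{equation}\label{deletion}
|D_k(X)-D_k(X^{-i})|\le1 .
\end{equation}

\emph{Step 2: fixed numbers of points inside and outside $A$.} Let $Z$ consist of $m$ points drawn from $\nu_A=\nu(\cdot|A)$, and $Z'$ of $l$ points drawn from $\nu(\cdot|\cX\setminus A)$, all independently. When $q=1$, only $l=0$ is used. The law of $(Z,Z')$ is absolutely continuous with respect to $\nu^{m+l}$, so its kernel matrix is almost surely invertible. Put $d_k(m,l)=\bE D_k(Z,Z')$. By (\ref{deletion}), $d_k$ is $1$-Lipschitz in each argument.

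The closed subspace of functions in $\cH$ that vanish on $Z'$ is a separable RKHS with the bounded measurable kernel
\[
K'(x,x')=K(x,x')-K(x,Z')K(Z',Z')^{-1}K(Z',x').
\]
Its kernel matrices are Schur complements, so $(K',\nu_A)$ satisfies Assumption \ref{INV} for almost every $Z'$. Let $h(m,l)$ be the expectation over $Z'$ of the quantity $h_m(\lambda)$ for the pair $(K',\nu_A)$.

Interpolation on $Z$ with the kernel $K'$ is the same as interpolation on $(Z,Z')$ with the kernel $K$ and zero labels on $Z'$. Also, the restriction map $L^2(\nu)\to L^2(\nu_A)$ has norm at most $q^{-1/2}$. Applying Lemma \ref{enlargement} conditionally on $Z'$ and using (\ref{phi properties}), we obtain
\begin{equation}\label{local enlargement}
0\le h(m,l)-h(m+N,l)\le\frac{d_k(m,l)}{m},
\end{equation}
where the first inequality holds for all $N$ and the second for $N\le q\tau_k$.

Next, $K(Z,Z)-K'(Z,Z)$ is positive semi-definite of rank at most $l$. By monotonicity of eigenvalues and Proposition \ref{interlacing},
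\begin{equation}\label{outside points}
0\le h(m,0)-h(m,l)\le l/m .
\end{equation}

\emph{Step 3: telescoping.} Let $m_k=2^k$ and $l_k=n_k-m_k$. Define
\[
\bI=\{k:d_k(m_k,l_k)\ge m_kb_k\},
\]
a set that does not depend on $\lambda$. To show that it is infinite, take any $k_0$ with $\sum_{k\ge k_0}b_k<1/4$. By Lemma \ref{enlargement} and dominated convergence, we can fix $\lambda$ with $h(m_{k_0},l_{k_0})\ge1/2$. For this $\lambda$, we have $h(m_k,l_k)\le h(m_k,0)\to0$. So there is some $k\ge k_0$ with
\begin{equation}\label{drop}
h(m_k,l_k)-h(m_{k+1},l_{k+1})\ge2b_k .
\end{equation}
Part of this drop may be caused by the new points outside $A$. We compensate for them by taking more points inside $A$. Let $N=m_k+\lceil l_{k+1}/b_k\rceil$. If $q=1$, then $N=n_k$. In general $l_{k+1}\le2n_k$ and $b_k<1$, so $N\le4n_k/b_k$. In both cases $N\le q\tau_k$. Using (\ref{outside points}) twice, and then the monotonicity in (\ref{local enlargement}) with $m_k+N\ge m_{k+1}$, we get
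\[
h(m_k+N,l_k)\le h(m_k+N,0)\le h(m_k+N,l_{k+1})+b_k\le h(m_{k+1},l_{k+1})+b_k .
\]
By (\ref{local enlargement}) and (\ref{drop}), it follows that $d_k(m_k,l_k)\ge m_kb_k$. Thus $k\in\bI$. Since $k_0$ can be arbitrarily large, $\bI$ is infinite.

\emph{Step 4: concentration.} Let $k\in\bI$ and $X=(x_1,\dots,x_{n_k})$. The number $M$ of points of $X$ in $A$ is binomial with mean $qn_k\in[m_k,m_k+1]$. Hence $\bE|M-m_k|\le\sqrt{n_k}/2+1$, and
\[
\bE D_k(X)=\bE\,d_k(M,n_k-M)\ge m_kb_k-\sqrt{n_k}-2 .
\]
By (\ref{deletion}) and Proposition \ref{azuma}, we have $D_k(X)\ge\bE D_k(X)-n_k^{2/3}$ except with probability at most $\exp(-n_k^{1/3}/8)$. These probabilities are summable. Finally $n_k^{2/3}=o(m_kb_k)$, because $b_k\ge k^{-2}$. The Borel--Cantelli lemma completes the proof.

\subsection{Proof of Theorem \ref{sharpness}(1)}\label{sec: tree}

Let $u_i\in\cH$ be the interpolant of the $i$-th coordinate vector. For $f_P^*\in\cH$, the interpolant of the noiseless labels is an orthogonal projection of $f_P^*$ in $\cH$. By (\ref{holder}), in all three parts of the theorem,
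\begin{equation}\label{bias variance}
\bE\big[\|\widehat f_n-f_P^*\|_\gamma^2\,\big|\,X\big]\le V_\gamma+C\|f_P^*\|_\cH^2,\qquad V_\gamma:=\sum_{i=1}^n\|u_i\|_\gamma^2 .
\end{equation}
The rates in (1) and (2) tend to infinity, and $f_P^*=0$ in (3). So it suffices to bound $V_\gamma$.

For part (1) we build a kernel on $[0,1)$, with Lebesgue measure $\nu$, in which the length scale $2^{-k}$ is present only on a set of measure about $a_{2^k}$. The divergence of the series lets these sets cover every point infinitely often.

\emph{The kernel.} We may assume $a_1\le1$. For $k\ge0$, let $p_k$ be the largest integer power of two not exceeding $\max\{a_{2^k},2^{-k}\}$. Then $1=p_0\ge p_1\ge\cdots$. Since $a_{2n}/a_n\to1$, we have $p_k\asymp a_{2^k}$, and so $\sum_kp_k=\infty$. Put
\[
r_k=2^kp_k\in\bN,\qquad t_k=\big(r_k(k+1)^\zeta\big)^{-\beta},\qquad w_k=2^kt_k .
\]
For each $\epsilon>0$, uniformly in $k\le l$,
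\begin{equation}\label{ratios}
1\le p_k/p_l\lesssim2^{\epsilon(l-k)},\qquad2^{(\beta-\epsilon)(l-k)}\lesssim t_k/t_l\lesssim2^{(\beta+\epsilon)(l-k)} .
\end{equation}
In particular $\sum_{l\ge k}t_l\lesssim t_k$ and, as $\beta>1$, $\sum_{l\ge k}w_l\lesssim w_k$.

Place half-open intervals of lengths $p_0,p_1,\dots$ consecutively on $[0,\infty)$, and let $A_k$ be the $k$-th interval reduced modulo one. Since $p_0+\dots+p_{k-1}$ is a multiple of $p_k$, the set $A_k$ is a dyadic interval. Every point of $[0,1)$ lies in infinitely many $A_k$. The $r_k$ dyadic subintervals of $A_k$ of length $2^{-k}$ are called the cells of level $k$. For such a cell $Q$, put $w(Q)=w_k$, and define
\[
K(x,x')=\sum_Qw(Q)\one_Q(x)\one_Q(x').
\]
This kernel is measurable and bounded. It is strictly positive definite, because each point of a finite set lies in a cell that contains no other point of the set. By the feature map description of an RKHS \citep[Theorem 4.21]{christmann}, $\cH$ is separable and consists of the functions $f=\sum_Q\theta(Q)\one_Q$ with finite energy $\sum_Q\theta(Q)^2/w(Q)$. The squared norm $\|f\|_\cH^2$ is the least energy of such a representation.

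\emph{Eigenvalues.} The operator $T_\nu$ is the sum over $k$ of $t_k$ times an orthogonal projection of rank $r_k$. By the min--max principle,
\[
\mu_{r_k}\ge t_k,\qquad\mu_{1+r_0+\dots+r_k}\le\sum_{l>k}t_l\lesssim t_k .
\]
By (\ref{ratios}), $r_0+\dots+r_k\asymp r_k\asymp r_{k+1}$, and $t_k\asymp\phi(r_k)^{-\beta}$ for large $k$. As $(\mu_i)$ is monotone, it follows that $\mu_i\asymp\phi(i)^{-\beta}$.

\emph{Embedding index.} If $x,x'$ lie in one dyadic interval of length $2^{-k}$, then $\|K_x-K_{x'}\|_\cH^2\le2\sum_{l>k}w_l\lesssim2^kt_k$. Comparing $f(x)$ with the mean of $f$ over this interval gives
\[
f(x)^2\lesssim2^k\big(\|f\|_0^2+t_k\|f\|_\cH^2\big),\qquad f\in\cH .
\]
On the span of $\{e_i:\mu_i\ge t_k\}$ we have $t_k\|f\|_\cH^2\le\|f\|_0^2$. Hence $\sum_{\mu_i\ge t_k}e_i(x)^2\lesssim2^k$. Group the indices $i$ by the least $k$ with $\mu_i\ge t_k$, for which $\mu_i\lesssim t_k$. This gives
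\[
\sum_i\mu_i^\alpha e_i(x)^2\lesssim\sum_k2^kt_k^\alpha<\infty\qquad\text{for }\alpha>1/\beta .
\]
Conversely, $M_\alpha<\infty$ implies $\sum_i\mu_i^\alpha<\infty$ by integration. So $\alpha^*=1/\beta$.

\emph{Variance.} We use a truncation argument, which is the familiar maximum principle for ultrametric matrices \citep{dellacherie}. Given labels, there is a unique coefficient family $\theta$ of least energy subject to the interpolation constraints. It is linear in the labels, and it vanishes on cells that contain no sample point. Put $F(Q)=\sum_{Q'\supseteq Q}\theta(Q')$. Then $\theta(Q)=F(Q)-F(Q^-)$, where $Q^-$ is the smallest cell strictly containing $Q$, and $F(Q^-):=0$ for $Q=[0,1)$. The value of the interpolant at $x$ is the limit of $F(Q)$ as $Q$ shrinks to $x$.

Suppose that all labels lie in $[0,1]$. Replacing $F$ by $\min\{\max\{F,0\},1\}$ preserves the constraints and does not increase the energy. By uniqueness, $0\le F\le1$. Apply this to each coordinate vector and to the vector of ones. The families $\theta_i,F_i$ belonging to $u_i$ then satisfy $F_i\ge0$ and $\sum_iF_i\le1$, whence
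\[
\sum_{i=1}^n\theta_i(Q)^2\le\sum_{i=1}^n\big(F_i(Q)+F_i(Q^-)\big)\le2 .
\]

Write $u_i=\sum_ku_{i,k}$, where $u_{i,k}$ is the sum of $\theta_i(Q)\one_Q$ over the cells of level $k$. The series converges in $\cH$. Since $\|u_{i,k}\|_\cH^2\le t_k^{-1}\|u_{i,k}\|_0^2$, inequality (\ref{holder}) gives $\|u_{i,k}\|_\gamma^2\le t_k^{-\gamma}\|u_{i,k}\|_0^2$. A cell of level $k$ contains a sample point with probability at most $\min\{1,n2^{-k}\}$. Therefore
\[
\bE\sum_{i=1}^n\|u_{i,k}\|_\gamma^2\le2t_k^{-\gamma}p_k\min\{1,n2^{-k}\}.
\]
Let $L=\lfloor\log_2n\rfloor$ and $0<\kappa<\min\{\gamma\beta,1-\gamma\beta\}$. By (\ref{ratios}), the right-hand side is $\lesssim t_L^{-\gamma}p_L2^{-\kappa|k-L|}$. Minkowski's inequality now yields
\[
\bE V_\gamma\lesssim t_L^{-\gamma}p_L\Big(\sum_k2^{-\kappa|k-L|/2}\Big)^2\lesssim\phi(n)^{\gamma\beta}a_n^{1+\gamma\beta}.
\]

\subsection{Proof of Theorem \ref{sharpness}(2) and (3)}\label{sec: signs}

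We use independent features and split the spectrum into a head and a tail, as in \citet{bartlett} and \citet{tsigler}. Let $\nu$ be the uniform measure on $\{-1,1\}^\bN$, let $e_j$ be the $j$-th coordinate, and let $K(x,x')=\sum_j\mu_je_j(x)e_j(x')$ for a positive, non-increasing, summable sequence $(\mu_j)$. The $n\times\infty$ matrix $\Xi=(e_j(x_i))$ almost surely has rank $n$, so Assumption \ref{INV} holds. The coefficients of $u_1,\dots,u_n$ in the system $(e_j)$ are the columns of
\[
\Lambda=\diag(\mu)\,\Xi^\intercal K(X,X)^{-1}.
\]
Thus $V_\gamma=\sum_j\mu_j^{-\gamma}|\Lambda_j|^2$, where $\Lambda_j$ is the $j$-th row.

Let $C_0$ be the constant of Proposition \ref{sign matrices}, and take integers $1\le m\le n/C_0$ and $M\ge C_0n$. Put $\ell=M\mu_M$ and $S_p=\sum_{j>m}\mu_j^p$. Let $\Xi_{\le m}$ consist of the first $m$ columns of $\Xi$, and let $K_{>m}$ be the part of $K(X,X)$ coming from the indices $j>m$. By Proposition \ref{sign matrices}, with probability tending to one as $n\to\infty$,
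\[
K(X,X)\succeq(\ell/4)I,\qquad\Xi_{\le m}^\intercal\Xi_{\le m}\succeq(n/4)I .
\]
On this event $|\Lambda_j|^2\le16n\mu_j^2/\ell^2$, which we use for $j>m$. The first $m$ rows satisfy $\Xi_{\le m}\Lambda_{\le m}=I-K_{>m}K(X,X)^{-1}$. Multiplying by $(\Xi_{\le m}^\intercal\Xi_{\le m})^{-1}\Xi_{\le m}^\intercal$ gives
\[
\|\Lambda_{\le m}\|_{HS}^2\lesssim n^{-2}\big(mn+\ell^{-2}\|\Xi_{\le m}^\intercal K_{>m}\|_{HS}^2\big).
\]
By independence, $\bE\|\Xi_{\le m}^\intercal K_{>m}\|_{HS}^2=m\,\bE\|K_{>m}\|_{HS}^2\le m(nS_1^2+n^2S_2)$. Markov's inequality then gives
\begin{equation}\label{sign bound}
V_\gamma=O_\bP\left(\mu_m^{-\gamma}\,\frac mn\Big(1+\frac{S_1^2+nS_2}{\ell^2}\Big)+\frac{nS_{2-\gamma}}{\ell^2}\right).
\end{equation}

For (2), take $\mu_j\asymp\phi(j)^{-\beta}$ and $m\asymp M\asymp n$. Then $\ell\asymp n\mu_n$ and $S_p\asymp n\mu_n^p$ for $p\ge1$. So (\ref{sign bound}) reads $V_\gamma=O_\bP(\mu_n^{-\gamma})$.

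For (3), let $m_0=0$ and $m_r=2^{(r!)^2}$ for $r\ge1$. Put $\mu_j=m_r^{-\beta}$ for $m_{r-1}<j\le m_r$. Choose $m=m_r$, $n=m^{r+1}$ and $M=n^{r+1}=m_{r+1}$. Then $\ell=M^{1-\beta}$ and $S_p\lesssim M^{1-p\beta}$ for $p\ge1$. So (\ref{sign bound}) reads
\[
V_\gamma=O_\bP\big(m^{1+\gamma\beta}/n+nM^{\gamma\beta-1}\big).
\]
When $\gamma\beta<1$, both terms tend to zero as $r\to\infty$.

\subsection{Proof of Proposition \ref{all n}}\label{sec: all n}

Let $Sf=(f(x_1),\dots,f(x_n))^\intercal$ and $\lambda=(Cn^{-1}\log n)^{1/\alpha}$. The logarithm in Lemma \ref{operator concentration} is $O(\log n)$. So if $C=C(\delta)$ and $n$ are large, then with probability at least $1-\delta$,
\[
\big|\|f\|_0^2-n^{-1}|Sf|^2\big|\le\tfrac12\big(\|f\|_0^2+\lambda\|f\|_\cH^2\big)\qquad\text{for all }f\in\cH .
\]
Let $m$ be the number of eigenvalues that are at least $4\lambda$, so that $m\asymp\lambda^{-1/\beta}(\log n)^{-\zeta}$. For $f$ in the span of $e_1,\dots,e_m$, we have $\lambda\|f\|_\cH^2\le\|f\|_0^2/4$, and hence $|Sf|^2\le2n\|f\|_0^2$. The difference $g$ between $f$ and its interpolant satisfies $Sg=0$ and $\|g\|_\cH\le\|f\|_\cH$. Therefore $\|g\|_0^2\le\lambda\|g\|_\cH^2\le\|f\|_0^2/4$, and
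\[
\|U_XSf\|_0^2\ge\|f\|_0^2/4\ge|Sf|^2/(8n).
\]
It follows that $S$ is injective on this span and that $\Phi(\sqrt n\,U_X)\ge m/8$. With $j=\lceil m/16\rceil$, inequality (\ref{phi properties}) gives $\Phi(\sqrt n\,\Pi_jU_X)\ge m/16$. By (\ref{high frequency}) and Lemma \ref{noise lemma}(1), the conditional mean squared error is at least $\sigma^2\mu_j^{-\gamma}m/(16n)$. Since $\mu_j\asymp\lambda$, this is the claim.

\appendix

\section{Useful inequalities}

The first two statements are standard, and we include their short proofs.

\begin{proposition}\label{interlacing}
Let $B,B'$ be finite-rank operators with $\rank(B-B')\le r$. If $\psi:[0,\infty)\to[0,1]$ is non-decreasing and $\psi(0)=0$, then $|\sum_j\psi(s_j(B))-\sum_j\psi(s_j(B'))|\le r$.
\end{proposition}
\begin{proof}
The min--max principle gives $s_{j+r}(B)\le s_j(B')$, and the first $r$ terms of the sum for $B$ contribute at most $r$. The roles of $B$ and $B'$ are symmetric.
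\end{proof}

\begin{proposition}\label{azuma}
Let $D$ be a bounded function of independent variables $x_1,\dots,x_n$. Suppose that for each $i$ there is a function $D^{(i)}$ of $(x_j)_{j\ne i}$ with $|D-D^{(i)}|\le1$ almost surely. Then $\bP[D\le\bE D-t]\le\exp(-t^2/(8n))$ for all $t>0$.
\end{proposition}
\begin{proof}
The conditional expectations of $D^{(i)}$ given $x_1,\dots,x_i$ and given $x_1,\dots,x_{i-1}$ agree. So the Doob martingale of $D$ has increments bounded by $2$, and the Azuma--Hoeffding inequality applies.
\end{proof}

The next bound is a special case of \citet[Theorem 4.6.1]{vershynin}.

\begin{proposition}\label{sign matrices}
There is an absolute constant $C_0$ with the following property. If $M\ge C_0m$, then an $M\times m$ matrix $\Xi$ of independent uniform signs satisfies $\Xi^\intercal\Xi\succeq(M/4)I$ with probability at least $1-2e^{-M/C_0}$.
\end{proposition}

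The last result is \citet[Lemma 17]{fischer}. It is used only for Proposition \ref{all n}.

\begin{lemma}\label{operator concentration}
Suppose that $M_\alpha<\infty$ for some $\alpha\in(0,1]$, and let $\nu_n$ be the empirical measure of $n$ independent points from $\nu$. For $\tau\ge1$ and $\lambda>0$, put
\[
\omega=\frac{M_\alpha^2\tau}{n\lambda^\alpha}\log\Big(2e\,\frac{\mu_1+\lambda}{\mu_1}\sum_i\frac{\mu_i}{\mu_i+\lambda}\Big).
\]
With probability at least $1-2e^{-\tau}$,
\[
\big\|(C_\nu+\lambda)^{-1/2}(C_\nu-C_{\nu_n})(C_\nu+\lambda)^{-1/2}\big\|\le\tfrac43\omega+\sqrt{2\omega}.
\]
\end{lemma}

\end{document}
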